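# Average Preferences from Anonymous Response Times: Orthogonal Moments and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the average preference of a heterogeneous population can be learned when each anonymous annotator supplies one choice and one response time. Under the drift-diffusion model, the rate is $n^{-1/2}$ if the decision barrier is known. For an unknown barrier, the best available estimator is consistent, with a bias bound that decays logarithmically. We construct explicit oscillating moments of the response time that are Neyman-orthogonal to the entire distribution of preferences, up to an error comparable to sampling noise. For barrier $a$ and preference strengths bounded by $M$, they achieve error

$$
n^{-1/2}\exp\Big(\kappa(aM)(\log n)^{1/3}+O(\log\log n)\Big),\qquad 
\kappa(x)=\frac32\left(\frac{\operatorname{AGM}(x^2,\;x^2+\pi^2/4)}{2\pi}\right)^{1/3},
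$$

where AGM is the arithmetic–geometric mean. The non-decision time may also be unknown. We prove a matching lower bound, including the constant $\kappa$, which holds even for deciding which of two alternatives has the larger average reward. The upper bound extends to linear rewards and gives oracle rates for convex nonparametric reward classes.

## 1 Introduction

Preference data for aligning generative models are pooled over annotators who disagree and who often cannot be tracked. A natural target is their average reward. Binary choices do not identify this target, because they do not separate a mild preference held by many from a strong preference held by few [SLH24, GHY25].

Response times carry information about strength. For a homogeneous population, Sawarni, Sarmasarkar and Syrgkanis [SSS25] combine them with choices in a Neyman-orthogonal loss, which is insensitive to first-order errors in the response-time model. An unknown decision barrier is harmless in their setting, since it only rescales the reward.

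Echenique, Fallah, Huang and Jordan [EFHJ26] recently treated heterogeneous populations with one response per annotator. For a known common barrier, they give an unbiased estimator of the average preference. For an unknown barrier, they plug in an estimate obtained from the Laplace transform of the response times at an argument $\lambda_n$, and prove consistency. Their bias bound is $O(1/\lambda_n)$ and their analysis requires $\lambda_n=o(\log^2n)$, so the bound decays more slowly than $(\log n)^{-2}$. They list the slow convergence of the barrier estimate as a limitation.

This leaves open whether any polynomial rate is possible, and whether the known-barrier rate can be recovered. We answer both questions by applying the orthogonality principle of [SSS25] with the distribution of preferences as the nuisance. No nonzero moment is exactly orthogonal to this nuisance. We therefore ask for orthogonality only up to $n^{-1/2}$, and find the most informative moment with that property.

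**Our Contributions:**

- We construct an *approximately orthogonal loss* for the barrier and the non-decision time. It uses two explicit moments and needs no estimate of the preference distribution.
- We prove that it gives error $n^{-1/2+o(1)}$ for the average preference, with the $o(1)$ displayed in the abstract (Theorem 1).
- We prove a *matching lower bound* (Theorem 2). The minimax risk is thus determined up to a power of $\log n$. The cost of an unknown barrier exceeds every power of $\log n$ and is smaller than every power of $n$.
- We extend the upper bound to *linear and nonparametric* reward classes (Corollary 2).

**Other Related Work.** Response times are used for linear bandits in [LZR+24] and for general preference estimation in [EFJ25]. Repeated comparisons by one user are another way to handle heterogeneity [AS26]. Identification in mixed hitting-time models is studied in [Abb12]. Structural parameters of several semiparametric mixtures are known to have zero information, which rules out regular root-$n$ estimation [Hah94, Ish99]. Zero information alone does not determine the attainable rate.

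Moments that eliminate a mixing distribution underlie functional differencing [Bon12] and its approximate version [DW23]. Complex analysis is used to obtain minimax rates for mixture functionals in [PW19]. Our contour identity is a formula of Carleman type [Aiz93], and its exponent comes from a weighted potential problem of the kind studied in [ST97]. The lower bound uses Hörmander's $\bar\partial$ estimate [Hör90].

## 2 Notations and Preliminaries

**Preference-Learning Setup.** Each of $n$ independent annotators compares the same two alternatives. An annotator's reward difference $V$ has an unknown distribution $G$ on $[-M,M]$, where $M>0$ is known. The target is $\mu=\mathbb E[V]$.

Evidence is a Brownian motion with drift $V$ and unit variance, started at zero. It leaves $(-a,a)$ at time $D$ through the side $Y\in\{\pm1\}$. We observe $Y$ and $T=\tau+D$. The barrier $a\in[a_-,a_+]$ and the non-decision time $\tau$ are common and unknown, with $0<a_-<a_+$. Put

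$$U=M^2/2,\qquad \beta=a^2/4,\qquad \lambda=\pi^2/(16a^2).$$

**Drift-diffusion model.** Let $f_a$ be the density of $D$ at zero drift. By Girsanov's theorem, $(Y,D)$ has density

$$
p_{a,G}(y,t)=\tfrac12f_a(t)L_y(t),\qquad L_y(t)=\int e^{avy-v^2t/2}\,G(dv).\tag{1}
$$

Thus $D$ has density $f_aL$, where $L=(L_++L_-)/2$. Each of $L_+,L_-,L$ is the Laplace transform of a positive measure on $[0,U]$ with mass in $[e^{-aM},e^{aM}]$.

Jacobi's identity $\sum_{k\ge0}(-1)^k(2k+1)x^{k(k+1)/2}=\prod_{j\ge1}(1-x^j)^3$ turns the two classical series for $f_a$ into

$$
f_a(t)=\bar f_a(t)J(t/a^2)=\frac{\pi}{2a^2}e^{-2\lambda t}\prod_{j\ge1}\big(1-e^{-j\pi^2t/a^2}\big)^3,
$$

where $\bar f_a(t)=2a(2\pi t^3)^{-1/2}e^{-a^2/(2t)}$ and $J(t)=\prod_{j\ge1}(1-e^{-4j/t})^3$. These functions are holomorphic and zero-free for $\operatorname{Re}t>0$. Use the first formula for $|t|\le1$ and the second for $|t|\ge1$. For real $t>0$ and $k=1,2$, this gives

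$$
f_a(t)\asymp(1+t^{-3/2})e^{-2\beta/t-2\lambda t},\quad |\partial_tf_a|\le C(1+t^{-2})f_a,\quad |\partial_a^kf_a|\le C(t+t^{-1})^kf_a.\tag{2}
$$

For complex $t$ with $|\arg t|\le5\pi/12$, it gives

$$
|(\log J)'(t)|\le C(1+|t|^{-2})e^{-4\operatorname{Re}(1/t)}.\tag{3}
$$

**Known-Barrier Learning.** Let $c_k=(2k+1)a$. Theorem 1 of [EFHJ26] states that

$$
w_a(t)=\frac{\sum_{k\ge0}(c_k^2/t-1)e^{-c_k^2/(2t)}}{\sum_{k\ge0}(-1)^kc_ke^{-c_k^2/(2t)}}
\quad\text{satisfies}\quad \mathbb E[Yw_a(D)\mid V]=V.\tag{4}
$$

We have $w_a(t)=w_1(t/a^2)/a$, and $w_a(t)=a/t-1/a+o(1)$ as $t\downarrow0$. The function $w_1f_1$ has Laplace transform $\sqrt{2u}/\sinh\sqrt{2u}$, so it equals $\pi^2\sum_{k\ge1}(-1)^{k+1}k^2e^{-k^2\pi^2t/2}$. Hence $w_1$ and $w_1'$ decay exponentially at infinity, and

$$|w_a|+|\partial_aw_a|+|\partial_tw_a|\le C(1+t^{-2}).\tag{5}$$

We set $w_a(t)=0$ for $t\le0$.

**Additional Notations.** Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $M,a_-,a_+$. In the lower bound they may also depend on the fixed $a$. We write $x\lesssim y$ for $x\le(\log n)^Cy$, and $x_-=\max(-x,0)$. All statements are for sufficiently large $n$. The target rate is

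$$\varepsilon_n(a)=n^{-1/2}\exp\big(\kappa(aM)(\log n)^{1/3}\big).$$

## 3 Eliminating the Preference Distribution

### 3.1 Neyman-orthogonality in a mixture

The expectation of a moment $\psi(Y,D)$ is linear in $G$. A mean-zero moment is therefore Neyman-orthogonal to $G$ exactly when $\mathbb E[\psi\mid V=v]=0$ for every $|v|\le M$. Apply uniqueness of Laplace transforms in (1) to the even and odd parts of $\psi$ in $y$. This forces $\psi=0$ almost everywhere.

A bias below the sampling error does no harm, however. We look for moments whose conditional means are all of order $n^{-1/2}$ and which still respond to a change in $(a,\tau)$.

### 3.2 Orthogonal loss for the barrier and non-decision time

Define

$$
q=\lambda+U,\qquad q_\pm=\frac{q^2\pm\lambda^2}2,\qquad A=\frac2\pi\operatorname{AGM}(q-\lambda,q+\lambda),\qquad z_1=\frac A{\lambda q},
$$

and let $\nu(z)=\big(\sqrt{A^2/z^2+q_-^2}-q_+\big)^{1/2}$ for $0<z\le z_1$. For a parameter $\Lambda\asymp\log n$, set

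$$N=\big(a^2A(\Lambda-1)\big)^{1/3},\qquad t_0=\beta/N,\qquad t_1=t_0+\Lambda z_1 .$$

Call $\Lambda$ *admissible* if $\Lambda\int_0^{z_1}\nu\in\pi\mathbb Z$. On $[t_0,t_1]$, define

$$
\vartheta(t)=\Lambda\int_0^{(t-t_0)/\Lambda}\nu(z)\,dz-\beta\sqrt{\Big(\frac1{t_0}-\frac1t\Big)\Big(\frac1t-\frac1{t_1}\Big)},\qquad
\chi_a(t)=\frac1\pi e^{-\beta/t-\lambda(t-t_0)}\sin\vartheta(t).
$$

Our moments are

$$\psi_{a,j}(t)=t^j\chi_a(t)/f_a(t),\qquad j=0,1,$$

extended by zero outside $[t_0,t_1]$. They use the smallest admissible $\Lambda\ge\frac12\log n$. By homogeneity of the AGM,

$$\tfrac32N=\kappa(aM)(\log n)^{1/3}+O(1).\tag{6}$$

The amplitude of $\chi_a$ is essentially $\sqrt{f_a}$, which controls the variance. The phase provides orthogonality.

**Lemma 1.** *For $j=0,1$ and all $|v|\le M$, we have $|\mathbb E[\psi_{a,j}(D)\mid V=v]|\lesssim n^{-1/2}$.*

*Proof.* The expectation is $\cosh(av)\int t^j\chi_a(t)e^{-v^2t/2}dt$. Apply Lemma 4 of Appendix A to $F(t)=e^{-v^2t/2}$. The circle integral in that lemma vanishes because $F$ is entire. ∎

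For a candidate $(a',\tau')$, define

$$
\hat m_j(a',\tau')=\frac1n\sum_{i=1}^n\psi_{a',j}(T_i-\tau'),\qquad \mathcal L=\hat m_0^2+\hat m_1^2 .
$$

Write $T_{(k)}$ for the $k$-th smallest response time.

> **Algorithm 1: Estimate the Average Preference via Orthogonal Moments**
>
> **Input:** $(Y_i,T_i)_{i\le n}$ and $M$.
>
> 1. Let $\Theta_n$ be the set of $(a',\tau')\in(0,\infty)\times\mathbb R$ such that
> $$\Big|\frac{a'^2}{2(T_{(k)}-\tau')}-\log\frac nk\Big|\le\log\log n\quad\text{for }k=\lceil n^{1/3}\rceil\text{ and }k=\lceil n^{2/3}\rceil .$$
> 2. Choose $(\hat a,\hat\tau)$ minimizing $\mathcal L$ over $\Theta_n$, to within $1/n$.
> 3. Form $\hat Z_i=Y_iw_{\hat a}(T_i-\hat\tau)$. Return their average, clipped to $[-M,M]$, as $\hat\mu$.

## 4 Minimax Rates for the Average Preference

**Orthogonal estimator.** Let $Z_i=Y_iw_a(D_i)$ be the outcome available to an oracle that knows $(a,\tau)$.

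**Theorem 1.** *For every $a\in[a_-,a_+]$, every $\tau$ and every $G$ on $[-M,M]$, with probability at least $1-C/n$,*

$$|\hat a-a|+|\hat\tau-\tau|+\max_{i\le n}|\hat Z_i-Z_i|\lesssim\varepsilon_n(a).$$

*Moreover, $\mathbb E|\hat\mu-\mu|\lesssim\varepsilon_n(a)$.*

The proof is in Appendix B. The preference distribution enters the density of $D$ through an entire function. Errors in $a$ and $\tau$ instead produce terms proportional to $1/t$ and $1/t^2$. Integration against $\chi_a$ removes the entire part and extracts a residue at zero, attenuated by the factor $e^{-3N/2}$.

**Lower bound.** This attenuation cannot be avoided.

**Theorem 2.** *Fix $a$ and $M$, and let $\tau=0$ be known. There are $\epsilon=\epsilon_n\to0$ with $\epsilon\gtrsim\varepsilon_n(a)$, and distributions $G_1,G_2$ on $[-M,M]$ depending on $n$, such that:*

1. *The means of $G_1$ and $G_2$ have opposite signs and absolute values at least $c\epsilon$.*
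2. *The total variation distance between the laws of $n$ observations under $(a-\epsilon,G_1)$ and $(a,G_2)$ tends to zero.*

The proof is in Appendix C. Because the means have opposite signs, the obstruction remains when rewards are needed only up to scale.

**Corollary 1 (Minimax risk).** *With the infimum taken over all estimators,*

$$
\inf_{\tilde\mu}\ \sup_{a\in[a_-,a_+],\,\tau,\,G}\mathbb E|\tilde\mu-\mu|
=n^{-1/2}\exp\Big(\kappa(a_+M)(\log n)^{1/3}+O(\log\log n)\Big).
$$

*Proof.* Since $\kappa$ is increasing, Theorem 1 gives the upper bound. Apply Theorem 2 at $a=a_+$. Under one of its two hypotheses, any estimator fails to have the correct sign with probability at least $1/2-o(1)$. ∎

## 5 Guarantees for Linear and General Reward Functions

Now let annotator $i$ answer a query $X_i$, where the pairs $(X_i,V_i)$ are i.i.d., independent of the Brownian noise, and $|V_i|\le M$. The target is $r_o(x)=\mathbb E[V\mid X=x]$. Algorithm 1 applies unchanged to the pooled data. Let $\hat r$ and $\hat r^{\rm oracle}$ be the least-squares fits of $(\hat Z_i)$ and $(Z_i)$ over a class $\mathcal R$.

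**Corollary 2.** *Suppose $\{(r(X_i))_{i\le n}:r\in\mathcal R\}$ is closed and convex. With probability at least $1-C/n$,*

$$\Big(\frac1n\sum_i\big(\hat r(X_i)-\hat r^{\rm oracle}(X_i)\big)^2\Big)^{1/2}\lesssim\varepsilon_n(a).$$

*If $\mathcal R$ is the linear class in fixed dimension, $r_o(x)=\langle\theta_o,x\rangle$, $X$ is bounded and $\mathbb E[XX^\top]$ is invertible, then $\|\hat\theta-\theta_o\|=O_P((\log n)^C\varepsilon_n(a))$.*

*Proof.* Projection onto a closed convex set is nonexpansive, so Theorem 1 gives the first claim. By (4) and (5), $\mathbb E[Z\mid X]=r_o(X)$ and $\mathbb E[Z^2\mid X]\le C$. The linear oracle therefore has error $O_P(n^{-1/2})$. The second claim follows because the sample Gram matrix converges to an invertible limit. ∎

In particular, any oracle rate $n^{-\gamma}$ with $\gamma<1/2$ in the empirical norm is preserved.

## 6 Conclusion and future work

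With one response per annotator, an unknown barrier multiplies the optimal error by $\exp(\kappa(aM)(\log n)^{1/3})$, up to logarithmic factors. An unknown non-decision time adds at most further logarithmic factors.

**Logarithmic factors and practice.** We have not determined the power of $\log n$. The results are for large $n$, and we have not evaluated the estimator empirically.

**Unbounded preferences.** The construction uses the bound $M$. Adaptation to $M$, and sharp rates under tail conditions on $G$, remain open.

## References

- [Abb12] J. Abbring. Mixed hitting-time models. *Econometrica*, 2012.
- [Aiz93] L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.
- [AS26] S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
- [Bon12] S. Bonhomme. Functional differencing. *Econometrica*, 2012.
- [DW23] G. Dhaene and M. Weidner. Approximate functional differencing. *SERIEs*, 2023.
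- [EFHJ26] F. Echenique, A. Fallah, B. Huang and M. I. Jordan. Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987.
- [EFJ25] F. Echenique, A. Fallah and M. I. Jordan. A general framework for estimating preferences using response time data. arXiv:2507.20403.
- [GHY25] P. Gölz, N. Haghtalab and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749.
- [Hah94] J. Hahn. The efficiency bound of the mixed proportional hazard model. *Review of Economic Studies*, 1994.
- [Hör90] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
- [Ish99] H. Ishwaran. Information in semiparametric mixtures of exponential families. *Annals of Statistics*, 1999.
- [LZR+24] S. Li et al. Enhancing preference-based linear bandits via human response time. *NeurIPS*, 2024.
- [PW19] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
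- [SLH24] A. Siththaranjan, C. Laidlaw and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.
- [SSS25] A. Sawarni, S. Sarmasarkar and V. Syrgkanis. Preference learning with response time: Robust losses and guarantees. *NeurIPS*, 2025.
- [ST97] E. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

## Appendix A: The potential behind both bounds

Throughout, $\Lambda\asymp\log n$, so $N\asymp\Lambda^{1/3}$, $t_0\asymp\Lambda^{-1/3}$ and $t_1\asymp\Lambda$. All estimates are uniform for $(a,U)$ in compact subsets of $(0,\infty)^2$.

### A.1 The large-scale potential

Let $\mathcal I=\{iy:y\in\mathbb R,\ |y|\ge A/q_-\}$ and $\Omega=\mathbb C\setminus([0,z_1]\cup\mathcal I)$. With principal square roots, define

$$
s(z)=\Big(q_+-\frac{\sqrt{A^2+q_-^2z^2}}z\Big)^{1/2},\qquad H(z)=\lambda z-\int_0^zs,\qquad h=\operatorname{Re}H.
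$$

If $x=\sqrt{A^2+q_-^2z^2}/z$ is real, then $z^2=A^2/(x^2-q_-^2)$, so $z\in\mathbb R\cup\mathcal I$. Moreover, $x\ge q_+$ exactly when $z\in(0,z_1]$. Hence $s$ is holomorphic on $\Omega$. Since $s^2\sim-A/z$ at zero, $\operatorname{Im}s>0$ throughout the upper half of $\Omega$.

On the two sides of $(0,z_1)$ we have $s=\pm i\nu$. Thus $H$ is defined modulo $2i\int_0^{z_1}\nu$, and $h$ is single-valued and harmonic on $\Omega$.

**Lemma 2.** *The function $h$ extends continuously to $\mathbb C$, is positive except at zero, and satisfies $|\nabla h|\le C(1+|z|^{-1/2})$. Moreover:*

1. *$h(z)=\lambda z$ on $[0,z_1]$, and $h(z)\le\lambda z$ on $[z_1,\infty)$.*
2. *$h=1$ on $\mathcal I$, and $h\le1$ on the imaginary axis.*
3. *$h(z)=2\operatorname{Re}\sqrt{-Az}+O(|z|)$ as $z\to0$.*
4. *$h(z)=1+U(\operatorname{Re}z)_-+O(1/|z|)$ as $z\to\infty$.*

*Proof.* The gradient bound and items 1 and 3 follow from the formula for $s$.

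On both sides of $\mathcal I$, $s$ is real. So $h$ is constant along each ray, and conjugation symmetry gives the same constant $h_*$ on both. This proves continuity. At infinity, $s=\lambda+O(|z|^{-2})$ in the right half-plane and $s=q+O(|z|^{-2})$ in the left. Integrating $H'=\lambda-s$ along circles, starting from $\mathcal I$, gives item 4 with $h_*$ in place of 1.

On the negative axis, $s>q$ and $|z|=A/\sqrt{(s^2-\lambda^2)(s^2-q^2)}$. Therefore

$$
h_*=\int_{-\infty}^0(s(z)-q)\,dz=\int_q^\infty\frac{A\,ds}{\sqrt{(s^2-\lambda^2)(s^2-q^2)}}=\frac AqK(\lambda/q)=1 .
$$

Here $K$ is the complete elliptic integral, and the last step is Gauss's formula $K(k)=\pi/(2\operatorname{AGM}(1-k,1+k))$.

For $0<y<A/q_-$ we have $\partial_yh(iy)=\operatorname{Im}s(iy)>0$, which completes item 2. Positivity follows from the minimum principle on $\Omega$. ∎

### A.2 The correction at short times

Let $W(t)=\sqrt{(1-t/t_0)(1-t/t_1)}$ be the branch holomorphic off $[t_0,t_1]$ with $W(0)=1$. Define

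$$
\ell(t)=\frac\beta t(1-W(t)),\qquad \Phi(t)=\Lambda H\Big(\frac{t-t_0}\Lambda\Big)+\ell(t),\qquad\phi=\operatorname{Re}\Phi .
$$

The function $\ell$ is bounded and holomorphic off $[t_0,t_1]$, including at zero and infinity. Its real part on the slit is $\beta/t$. The maximum principle gives $0\le\operatorname{Re}\ell\le N$, and so $\phi\ge0$. On the slit,

$$\Phi(t\pm i0)=\beta/t+\lambda(t-t_0)\mp i\vartheta(t).\tag{7}$$

Set $R=4\Lambda/\lambda$ and $\Sigma=\{|t|\le R,\ |\arg t|\le\pi/3\}$. Since $A\le2q/\pi$, the sector $\Sigma$ contains the slit in its interior. It does not meet the rays $t_0+\Lambda\mathcal I$.

**Lemma 3.**

- **(a)** *$\phi(0)=\frac32N+O(1)$, and $|\Phi'|\le C\Lambda^{2/3}$ on $|t|\le t_0/2$.*
- **(b)** *$\phi(t)\le\beta/t+\lambda t+C$ for $t>0$, and $\phi(t)\le2N+C$ for $0\le t\le t_0$.*
- **(c)** *$\phi\le\Lambda+CN$ on the imaginary axis, and $\phi(t)\le C\Lambda+U(\operatorname{Re}t)_-$ on $\mathbb C$.*
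- **(d)** *$\phi(t)+4a^2\operatorname{Re}(1/t)\ge2N-C$ if $t\in\partial\Sigma\setminus\{0\}$, or if $t\in\Sigma$ and $0<|t|\le t_0$.*
- **(e)** *$\phi$ is subharmonic on $\mathbb C$. For some $C_0$, its oscillation on every disc of radius $\Lambda^{-C_0}$ is $O(1)$.*

*Proof.* We have $N^2=4A(\Lambda-1)t_0$, so Lemma 2(3) gives

$$\Lambda h\big((t-t_0)/\Lambda\big)=N\operatorname{Re}\sqrt{1-t/t_0}+O(1)\qquad(|t|\le1).\tag{8}$$

(a) Combine (8) with $\ell(0)=\frac\beta2(1/t_0+1/t_1)$. On $|t|<t_0$, $\phi$ is harmonic and $O(N)$. The interior gradient estimate gives $|\Phi'|\le CN/t_0$ on the half-size disc.

(b) For $0<t\le t_0$, use (8) and $\frac\beta t\sqrt{1-t/t_1}\ge N-\beta/t_1$. On the slit, use (7). For $t\ge t_1$, use Lemma 2(1) and $\ell(t)\le\beta/t+\beta/\sqrt{t_0t_1}$. The second bound follows from (8) and $\operatorname{Re}\ell\le N$.

(c) Use Lemma 2(2,4) and $\operatorname{Re}\ell\le N$. By the gradient bound, the shift by $t_0$ changes $\Lambda h$ by at most $C\sqrt{\Lambda t_0}=O(N)$.

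(d) If $t\in\Sigma$ and $|t|\le t_0$, the second term alone is at least $8N$. If $t=xt_0e^{\pm i\pi/3}$ and $|t|\le1$, then $\operatorname{Re}\sqrt{1-xe^{\pm i\pi/3}}\ge\sqrt x/2$. By (8), the sum is then at least

$$N\big(\sqrt x/2+8/x\big)-C\ge3\cdot2^{-1/3}N-C\ge 2N-C.$$

On the rest of $\partial\Sigma$, positivity of $h$ and Lemma 2(3) give $\phi\ge c\sqrt\Lambda\ge2N$.

(e) The function $\phi$ is continuous, and harmonic off the slit and the two rays. Their endpoints are removable, so it suffices to check that the normal derivative jumps upward across each cut.

Across $\mathcal I$ we have $\partial_xh=\lambda-s$, with $s^2>q_+$ on the left and $s^2<q_+$ on the right. So this jump is positive.

Across the slit, the jump is $2\vartheta'$ by (7). The square root subtracted in the definition of $\vartheta$ decreases for $t\ge2t_0$, so $\vartheta'\ge0$ there. For $t_0<t\le2t_0$,

$$
\nu\Big(\frac{t-t_0}\Lambda\Big)\ge\sqrt{\frac{A\Lambda-q_+t_0}{t-t_0}}\ge\frac N{2\sqrt{t_0(t-t_0)}}\ge\frac d{dt}\Big[\frac\beta t\sqrt{1-t/t_1}\sqrt{t/t_0-1}\Big].
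$$

Hence $\vartheta'\ge0$ on the whole slit.

Finally, $|\nabla\phi|\le\Lambda^C(1+|t-t_0|^{-1/2}+|t-t_1|^{-1/2})$ off the cuts, which gives the oscillation bound. ∎

### A.3 A contour identity

For admissible $\Lambda$, $e^{-\Phi}$ is single-valued off the cuts. By (7), any $F$ holomorphic near the slit satisfies

$$\int\chi_aF\,dt=-\frac1{2\pi i}\oint e^{-\Phi}F\,dt,\tag{9}$$

where the contour circles the slit counterclockwise.

**Lemma 4.** *Let $\Lambda$ be admissible and $r=\Lambda^{-2/3}$. Suppose $F$ is holomorphic on $|t|\ge r$, with $|F(t)|\le Ce^{U(\operatorname{Re}t)_-}$ for $|t|\ge1$. Then, for $j=0,1$,*

$$\int t^j\chi_aF\,dt=\frac1{2\pi i}\oint_{|t|=r}t^je^{-\Phi}F\,dt+O(\Lambda^4e^{-\Lambda}).$$

*Proof.* Expand the contour in (9) to the boundary of $t_0+\Lambda(\{|z|<\Lambda\}\setminus\mathcal I)$. Passing the origin contributes the stated circle integral. The outer contour has length $O(\Lambda^2)$ and lies in $1\le|t|\le2\Lambda^2$. On it, Lemma 2(2,4) gives $\phi(t)\ge\Lambda+U(\operatorname{Re}t)_--C$. ∎

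## Appendix B: Proof of Theorem 1

Let $\mathsf F$ and $\mathsf F_n$ be the true and empirical distribution functions of $D$. By (1) and (2),

$$
\mathsf F(t)\asymp\sqrt t\,e^{-a^2/(2t)}\quad(t\le1),\qquad \mathsf F(t)(1-\mathsf F(t))\le Ce^{-a^2/(2t)-\pi^2t/(8a^2)}\quad(t>0).\tag{10}
$$

With probability at least $1-C/n$,

$$
|\mathsf F_n-\mathsf F|\le C\Big(\sqrt{\mathsf F(1-\mathsf F)\tfrac{\log n}n}+\tfrac{\log n}n\Big)\ \text{ everywhere},\qquad \min_iD_i\ge\frac c{\log n}.\tag{11}
$$

The first bound follows from Bernstein's inequality at the $k/n$-quantiles and monotonicity. The second follows from (10) and a union bound. We work on this event.

### B.1 Localization

For a candidate $(a',\tau')$, put $\delta=\tau'-\tau$ and $\Delta=|a'-a|+|\delta|$.

**Lemma 5.** *The true pair belongs to $\Theta_n$. Every candidate in $\Theta_n$ satisfies*

$$|a'-a|\le C\frac{\log\log n}{\log n},\qquad|\delta|\le C\frac{\log\log n}{\log^2n}.$$

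*Proof.* For both values of $k$, (11) gives $\mathsf F(D_{(k)})\asymp k/n$. Then (10) gives

$$\frac{a^2}{2D_{(k)}}=\log\frac nk-\frac12\log\log n+O(1),$$

so the true pair is feasible. Every feasible pair satisfies

$$T_{(k)}=\tau'+\frac{a'^2}{2\log(n/k)}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big).$$

Subtracting the equations for the two values of $k$ determines $a'^2$ up to relative error $O(\log\log n/\log n)$. Either equation then gives the bound on $\delta$. ∎

In the next two lemmas the candidate lies in $\Theta_n$, and all objects of Section 3.2 and Appendix A, including $\beta$ and $\lambda$, are built from $a'$. Equation (6) remains valid with the true $a$ on its right side, because $\kappa$ is smooth. The population moments are

$$m_j(a',\tau')=\int t^j\chi_{a'}(t)\frac{f_a(t+\delta)}{f_{a'}(t)}L(t+\delta)\,dt .$$

### B.2 Sampling error

**Lemma 6.** *Uniformly on $\Theta_n$, $|\hat m_j-m_j|\lesssim n^{-1/2}$.*

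*Proof.* The function $\psi_{a',j}$ is absolutely continuous, and admissibility makes it vanish at both ends of its support. Hence

$$\hat m_j-m_j=-\int_{t_0}^{t_1}\psi_{a',j}'(t)\,(\mathsf F_n-\mathsf F)(t+\delta)\,dt .$$

On this interval, (2), (10) and Lemma 5 give

$$|\psi_{a',j}'(t)|\lesssim(1+\vartheta'(t))e^{\beta/t+\lambda t},\qquad \big(\mathsf F(1-\mathsf F)\big)(t+\delta)\lesssim e^{-2\beta/t-2\lambda t}.$$

Also $e^{\beta/t+\lambda t}\le Ce^{N+2\Lambda/\pi}\le\sqrt n$. Since $\vartheta'\ge0$ and $\int(1+\vartheta')=O(\Lambda)$, the claim follows from (11). ∎

### B.3 Sensitivity to the parameters

**Lemma 7.** *Uniformly on $\Theta_n$, $\Delta\lesssim e^{3N/2}\big(|m_0|+|m_1|+n^{-1/2}\big)$.*

*Proof.* Factor $f_a(t+\delta)/f_{a'}(t)=Q(t)Q_J(t)$, where

$$
Q(t)=\frac a{a'}\Big(1+\frac\delta t\Big)^{-3/2}\exp\Big(\frac{a'^2}{2t}-\frac{a^2}{2(t+\delta)}\Big),\qquad Q_J(t)=\frac{J((t+\delta)/a^2)}{J(t/a'^2)}.
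$$

By Lemma 5, $Q$ is holomorphic and bounded on $|t|\ge r=\Lambda^{-2/3}$.

*Step 1: removing $Q_J$.* Work on $\Sigma'=\Sigma\cap\{|t|\ge t_0/2\}$. As the parameters move along the segment from $(a',0)$ to $(a,\delta)$, the exponent $4a^2/(t+\delta)$ changes by $O(1)$. So (3) gives

$$|\log Q_J(t)|\le C\Delta(|t|+|t|^{-2})e^{-4a'^2\operatorname{Re}(1/t)}\le C\log\Lambda .$$

Using $|e^x-1|\le|x|e^{|x|}$, we get $|Q_J-1|\lesssim\Delta e^{-4a'^2\operatorname{Re}(1/t)}$. Apply (9) on the contour $\partial\Sigma'$ and use Lemma 3(d):

$$\Big|\int t^j\chi_{a'}\,Q\,(Q_J-1)\,L(t+\delta)\,dt\Big|\lesssim\Delta e^{-2N}.$$

Define

$$B(t)=e^{\phi(0)-\Phi(t)}L(t+\delta),\qquad I_j=\frac1{2\pi i}\oint_{|t|=r}t^jB(t)Q(t)\,dt .$$

Lemma 4, applied to $F(t)=Q(t)L(t+\delta)$, now yields

$$\big|m_j-e^{-\phi(0)}I_j\big|\lesssim n^{-1/2}+\Delta e^{-2N}.\tag{12}$$

*Step 2: computing the residues.* By Lemma 3(a), $B$ is holomorphic and bounded on $|t|\le r$. Hence $r|B'(0)|\le C$. Also $B(0)=L(\delta)\ge c$. Put

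$$x_1=\frac{a(a-a')}r,\qquad x_2=\frac{a^2\delta}{2r^2},\qquad |x|=|x_1|+|x_2| .$$

Lemma 5 gives $|x|=o(1)$. On $|t|=r$, Taylor expansion gives

$$Q(t)=1-x_1\frac rt+x_2\frac{r^2}{t^2}+O(r|x|+|x|^2).$$

Therefore

$$\frac{I_1}{r^2}=x_2B(0)+o(|x|),\qquad \frac{I_0}r=-x_1B(0)+x_2\,rB'(0)+o(|x|).$$

This triangular system has a bounded inverse, so $\Delta\lesssim|I_0|+|I_1|$. By (12) and Lemma 3(a),

$$\Delta\lesssim e^{3N/2}\big(|m_0|+|m_1|+n^{-1/2}\big)+\Delta e^{-N/2}.$$

The last term can be absorbed, since $e^{-N/2}$ is smaller than every negative power of $\log n$. ∎

### B.4 Completing the proof

Lemmas 1 and 6 give $\mathcal L(a,\tau)\lesssim1/n$. The true pair is feasible, so $\mathcal L(\hat a,\hat\tau)\lesssim1/n$. Lemmas 6 and 7 and equation (6) then give

$$|\hat a-a|+|\hat\tau-\tau|\lesssim n^{-1/2}e^{3N/2}\asymp\varepsilon_n(a).$$

Since $\min_iD_i\ge c/\log n$, the mean value theorem and (5) give the same bound for $\max_i|\hat Z_i-Z_i|$.

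The $Z_i$ are i.i.d. with mean $\mu$ and bounded variance, so their average has expected error $O(n^{-1/2})$. Because of clipping, failure of (11) contributes $O(1/n)$ to $\mathbb E|\hat\mu-\mu|$. ∎

## Appendix C: Proof of Theorem 2

We imitate a change in the barrier by a change in the preference distribution. Take

$$\Lambda=\tfrac12\log n-\sqrt{\log n},$$

and build $\phi$ with $U-5\Lambda^{-2}$ in place of $U$. Equation (6) still holds. Admissibility is not needed, because only $\operatorname{Re}\Phi$ is used. For a bounded function $\rho$ on $[0,U]$, write $\hat\rho(t)=\int_0^Ue^{-ut}\rho(u)\,du$.

### C.1 Laplace transforms with prescribed growth

We use the following case of [Hör90, Theorem 4.4.2]. If $\Psi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\Psi}<\infty$, then $\bar\partial k=g$ has a solution with

$$\int|k|^2e^{-\Psi}(1+|t|^2)^{-2}\le\int|g|^2e^{-\Psi},$$

where the integrals are with respect to area.

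**Lemma 8.** *For each $\zeta\in\partial\Sigma$ there is a complex-valued $\rho_\zeta$ on $[0,U]$, measurable in $\zeta$, with*

$$\hat\rho_\zeta(\zeta)=1,\qquad\|\rho_\zeta\|_\infty\le e^{\Lambda+CN},\qquad|\hat\rho_\zeta(t)|\lesssim e^{\phi(t)-\phi(\zeta)}\quad(t\ge0).$$

*Proof.* Let $r_1=\Lambda^{-C_0}$ as in Lemma 3(e). Take a smooth cutoff $\Xi$ that equals 1 on $|t-\zeta|\le r_1/2$, vanishes for $|t-\zeta|\ge r_1$, and has gradient $O(1/r_1)$. Solve $\bar\partial k=\bar\partial\Xi$ with weight $\Psi=2\phi+2\log|t-\zeta|$.

Then $F=\Xi-k$ is entire. Near $\zeta$ the function $k$ is holomorphic, and integrability forces $k(\zeta)=0$. Thus

$$F(\zeta)=1,\qquad\int|F|^2e^{-2\phi}(1+|t|)^{-6}\lesssim e^{-2\phi(\zeta)}.$$

The mean value inequality on discs of radius $r_1$ gives $|F(t)|\lesssim(1+|t|)^3e^{\phi(t)-\phi(\zeta)}$.

Let $P(t)=\big((1-e^{-t/\Lambda^2})/(t/\Lambda^2)\big)^5$, so that $P(\zeta)=1+o(1)$. The entire function $F_1=FP/P(\zeta)$ satisfies

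$$|F_1(t)|\lesssim(1+|t|)^{-2}\exp\big(\phi(t)-\phi(\zeta)+5\Lambda^{-2}(\operatorname{Re}t)_-\big).$$

Define $\rho_\zeta(u)=\frac1{2\pi}\int F_1(iy)e^{iuy}dy$. By Lemma 3(c), shifting the line of integration to the right for $u<0$, and to the left for $u>U$, shows that $\rho_\zeta$ vanishes off $[0,U]$. Fourier inversion gives $F_1=\hat\rho_\zeta$. The bound on $\|\rho_\zeta\|_\infty$ follows from Lemma 3(c) and $\phi(\zeta)\ge0$.

After renormalization, the function built for $\zeta$ serves all points in a neighborhood of $\zeta$, at the cost of a constant factor. A finite cover of $\partial\Sigma$ gives a measurable choice. ∎

### C.2 Imitating the barrier score

The zero-drift score is

$$S(t)=\partial_a\log f_a(t)=\frac1a-\frac at+E(t),\qquad E(t)=\partial_a\log J(t/a^2).$$

By (3), $|E(t)|\le C(|t|+|t|^{-1})e^{-4a^2\operatorname{Re}(1/t)}$ for $|\arg t|\le\pi/3$. Define $\|F\|^2=\int_0^\infty|F(t)|^2f_a(t)(1+t)\,dt$.

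**Lemma 9.** *For any $G$ on $[-M,M]$ and $y=\pm1$, there is a real $\rho$ with*

$$\|\rho\|_\infty\le e^{\Lambda+CN},\qquad\|(S-1/a)L_y-\hat\rho\|\lesssim e^{-3N/2}.$$

*Proof.* The function $E$ extends continuously to the vertex of $\Sigma$. Cauchy's formula gives, for $0<t<R$,

$$(S(t)-1/a)L_y(t)=a\frac{L_y(0)-L_y(t)}t+\int_{\partial\Sigma}\frac{\mathfrak m(d\zeta)}{t-\zeta}.\tag{13}$$

Here $\mathfrak m$ is the sum of an atom $-aL_y(0)$ at zero and the measure $-E(\zeta)L_y(\zeta)\,d\zeta/(2\pi i)$. We have

$$|\mathfrak m|(\partial\Sigma)\lesssim1,\qquad\int e^{-\phi}\,d|\mathfrak m|\lesssim e^{-3N/2}.\tag{14}$$

For the second bound, Lemma 3(a) handles the atom and Lemma 3(d) handles $|\zeta|\ge t_0$. The remaining part is at most $C\int_0^{t_0}x^{-1}e^{-2a^2/x}dx\le Ce^{-8N}$.

If $F$ is the Laplace transform of a finite measure $\omega$ on $[0,U]$ and $\operatorname{Re}\zeta\ge0$, then

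$$\frac{F(\zeta)-F(t)}{t-\zeta}=\int_0^Ue^{-ut}\Big(\int_{[u,U]}e^{-\zeta(u'-u)}\omega(du')\Big)du ,\tag{15}$$

and the inner integral is bounded by the total variation of $\omega$.

In (13), replace $1/(t-\zeta)$ by $(1-\hat\rho_\zeta(t))/(t-\zeta)$. By (14), (15) and Lemma 8, the resulting function is $\hat\rho$ for some $\rho$ with $\|\rho\|_\infty\le e^{\Lambda+CN}$.

For $0<t\le R/2$ and $\zeta\in\partial\Sigma$, we have $|t-\zeta|\ge t/2$. The replacement error is therefore $\lesssim e^{-3N/2}e^{\phi(t)}/t$. By (2),

$$\int_0^{R/2}t^{-2}e^{2\phi(t)}f_a(t)(1+t)\,dt\lesssim1 .$$

Here we used the first bound of Lemma 3(b) for $t\ge t_0/4$. For $t\le t_0/4$, the second bound gives $\phi(t)\le\beta/(2t)+C$.

For $t>R/2=2\Lambda/\lambda$, both $(S-1/a)L_y$ and $\hat\rho$ are bounded by $(1+t)e^{\Lambda+CN}$. By (2), this range contributes $\lesssim e^{-\Lambda+CN}$ to the norm. Taking the real part of $\rho$ finishes the proof. ∎

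### C.3 The two populations

We identify distributions with their densities and extend $p_{a,g}$ linearly to signed $g$. Integrals over $(y,t)$ include the sum over $y$.

*Step 1: a base population.* Define the continuous odd function

$$b(v)=\mathbb E[Y\partial_aw_a(D)\mid V=v]=\sinh(av)\int\partial_aw_a(t)\,f_a(t)e^{-v^2t/2}dt .$$

It is not a multiple of $v$ on $[-M,M]$. Otherwise, (4) and uniqueness of Laplace transforms would make $\partial_aw_a$ a multiple of $w_a$. Scaling gives $a\,\partial_aw_a=-w_a-2t\,\partial_tw_a$, so $w_a$ would be a multiple of a power of $t$. This contradicts $w_a(t)=a/t-1/a+o(1)$.

We can therefore choose an odd $\xi$ with $|\xi|\le1/2$, $\int v\xi=0$ and $\int b\xi\ne0$. Let $g_0=(1+\xi)/(2M)$, a probability density with mean zero, and let $\dot p=\partial_ap_{a,g_0}$. Differentiating (4) in $a$, as (2) and (5) permit, gives

$$\gamma:=\int y\,w_a(t)\,\dot p(y,t)=-\int b\,g_0\ne0 .$$

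Write $\|k\|_0^2=\int k^2/p_{a,g_0}$. Under $g_0$ we have $L_y(t)\ge c(1+t)^{-1/2}$. Hence $k(y,t)=f_a(t)F_y(t)$ satisfies $\|k\|_0\le C\max_y\|F_y\|$.

*Step 2: a perturbation that imitates $\dot p$.* Given bounded $\rho_\pm$ on $[0,U]$, solve

$$e^{avy}\sigma(v)+e^{-avy}\sigma(-v)=v\,\rho_y(v^2/2),\qquad y=\pm1,\quad0<v\le M .$$

The determinant is $2\sinh(2av)\ge4av$. So $\|\sigma\|_\infty\le C\max_y\|\rho_y\|_\infty$, and $p_{a,\sigma}(y,t)=\frac12f_a(t)\hat\rho_y(t)$. Now

$$\dot p(y,t)=\tfrac12f_a(t)\Big[\frac{L_y(t)}a+\int vy\,e^{avy-v^2t/2}g_0(v)\,dv+(S(t)-1/a)L_y(t)\Big].$$

The first term is produced exactly by $g_0/a$. The substitution $u=v^2/2$ shows that the second is the Laplace transform of a bounded function on $[0,U]$. Lemma 9 approximates the third. Thus, for a sufficiently large constant $C_1$, some $\sigma$ satisfies

$$\|\sigma\|_\infty\le e^{\Lambda+CN},\qquad\|p_{a,\sigma}-\dot p\|_0\le\eta:=(\log n)^{C_1}e^{-3N/2}.\tag{16}$$

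Since $\int\dot p=0$, Cauchy–Schwarz gives $|\int\sigma|\le\eta$. Subtracting $(\int\sigma)g_0$ and enlarging the constants, we may assume $\int\sigma=0$. By (4), (5) and Cauchy–Schwarz,

$$\int v\,\sigma(v)\,dv=\int y\,w_a\,p_{a,\sigma}=\gamma+O(\eta).$$

*Step 3: the hypotheses.* Put

$$\epsilon=\frac1{\eta\sqrt n\log n},\qquad g_1(v)=g_0(v)+\frac{\epsilon\gamma}2\cdot\frac{3v}{2M^3},\qquad g_2=g_1-\epsilon\sigma .$$

By (6), $\epsilon\gtrsim\varepsilon_n(a)$ and $\epsilon=n^{-1/2+o(1)}$. Also

$$\epsilon\|\sigma\|_\infty\le\exp\big(-\sqrt{\log n}+CN\big)\to0 .$$

Hence $g_1$ and $g_2$ are probability densities, and $g_2\ge g_0/2$. Their means are $\epsilon\gamma/2$ and $-\epsilon\gamma/2+O(\epsilon\eta)$. This proves the first assertion of the theorem.

By (2), the first two derivatives of $p_{a',g}$ in $a'$ have $\|\cdot\|_0$-norm at most $C\|g\|_\infty$, uniformly for $a'$ near $a$. Taylor's theorem and $\|g_1-g_0\|_\infty=O(\epsilon)$ give

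$$\big\|p_{a-\epsilon,g_1}-p_{a,g_2}-\epsilon(p_{a,\sigma}-\dot p)\big\|_0\le C\epsilon^2 .$$

Using $p_{a,g_2}\ge p_{a,g_0}/2$ and (16), the chi-square divergence satisfies

$$n\,\chi^2\big(p_{a-\epsilon,g_1}\,\|\,p_{a,g_2}\big)\le Cn(\epsilon^2\eta^2+\epsilon^4)\to0 .$$

The left side bounds the Kullback–Leibler divergence between the two samples of size $n$. Pinsker's inequality gives the second assertion. ∎
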